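\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\oQ}{\overline{Q}}
\newcommand{\oV}{\overline{V}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\alg}{\textsc{Contrastive CPI}}

\title{\textbf{Contrastive Policy Optimization: an Objective that Makes\\
Local Search Globally Optimal without Known Features}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
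\maketitle

\begin{abstract}
Policy optimization is local search, and its stationary points can be arbitrarily bad when the task requires exploration. We show that one self-supervised term removes this obstacle. Run $N$ episodes of the current policy, ask a classifier to match each next state to the state-action pair that produced it, and add the best achievable accuracy to the return. In every MDP, the suboptimality of a policy is at most this accuracy plus $N$ times the policy's first-order stationarity gap. Suppose the MDP has horizon $H$ and pushforward coverability $C$, which is at most the rank in a low-rank MDP with \emph{unknown} features. For a suitable $N$, every $\cO(\epsilon^2/(CH))$-stationary policy is then $\epsilon$-optimal, whatever the initial distribution. No reward-independent regularizer improves this threshold by more than a constant factor, even if it knows the dynamics. We also show that some regularizer yields a polynomial guarantee of this kind if and only if the MDP is approximately coverable. Finally, we give an algorithm that ascends the objective using two classification oracles. It discards its data after every step, improves monotonically up to $\epsilon$, and learns block and low-rank MDPs from polynomially many episodes.
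\end{abstract}

\section{Introduction}

Practical policy optimization methods \cite{trpo,ppo} collect data with the current policy, take a small step that improves an objective, and repeat. The classical justification is \emph{gradient domination}: the suboptimality of a policy is at most its stationarity gap times a distribution mismatch coefficient \cite{kl,sg,aklm,br}. This coefficient is small only if the initial distribution, or the current policy, already reaches the states that matter. In a combination lock it can be infinite.

Algorithms with exploration guarantees have therefore moved away from local search, typically by keeping old policies or old data \cite{pcpg,zanette,sherman,cassel}. Liu, Weisz, Gy\"orgy, Jin and Szepesv\'ari \cite{liu} showed that this is unnecessary. Their Optimistic NPG explores with a bonus computed from fresh data of the current policy alone. However, their bonus requires known features or a class of small eluder dimension. Their analysis is a regret bound for one update rule, and it does not identify a quantity that the updates improve. Since the bonus is a function of the current policy, one may hope that it can be replaced by the gradient of a fixed objective. We therefore ask:
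\begin{center}
\textsl{When does a \textbf{fixed objective} make every locally optimal policy globally near-optimal,\\ and can it be defined \textbf{without knowing any features}?}
\end{center}
We answer both parts. Table~\ref{tab} compares our guarantee with earlier ones.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\caption{Guarantees for policy search. In the last column, a check means that approximate stationarity for a fixed objective is shown to imply near-optimality.}\label{tab}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & \textbf{Explores} & \textbf{Unknown features} & \textbf{No replay} & \textbf{Local to global}\\\hline\hline
Gradient domination \cite{kl,aklm,br} & $\times$ & \checkmark & \checkmark & \checkmark\\\hline
Cumulative bonuses \cite{pcpg,zanette,sherman,cassel} & \checkmark & $\times$ & $\times$ & $\times$\\\hline
On-policy optimism \cite{liu,lin} & \checkmark & $\times$ & \checkmark & $\times$\\\hline
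Learned policy covers \cite{homer,vox,afk} & \checkmark & \checkmark & $\times$ & $\times$\\\hline
\textbf{This work} & \checkmark & \checkmark & \checkmark & \checkmark\\\hline
\end{tabular}
\end{table}

\begin{itemize}
\item \textbf{Gradient domination in every MDP.} Let $J$ be the expected return, and let $\Acc_h(\pi)$ be the best accuracy in the $N$-way matching game at step $h$. For $F_N=J+\sum_h\Acc_h$ we prove (Theorem~\ref{thm:main})
\[
J^\star-J(\pi)\le\sum_h\Acc_h(\pi)+N\cdot\Gap(F_N,\pi).
\]
There is no mismatch coefficient and no structural assumption. Each accuracy is at most $C/N$, where $C$ is the pushforward coverability.

\item \textbf{An algorithm that only ascends.} Conservative policy iteration on $F_N$ learns block MDPs and low-rank MDPs with unknown features, starting from any policy (Theorem~\ref{thm:alg}). It uses no confidence set, replay buffer or policy cover. The return of an iterate never falls more than $\epsilon$ below that of an earlier one. Its sample complexity is polynomial, though of much higher degree than that of methods designed for these models.

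\item \textbf{A characterization and matching lower bounds.} Approximate coverability is necessary and sufficient for the existence of a regularizer that gives gradient domination (Theorem~\ref{thm:iff}). The stationarity threshold of $F_N$ is optimal in $C$, $H$ and $\epsilon$ among all regularizers (Theorem~\ref{thm:gap}). Its group size $N$ is optimal in $C$ and $\epsilon$, up to logarithms, among objectives that score the states visited by a group (Theorem~\ref{thm:group}). Replacing accuracy by the usual InfoNCE value makes the required group size exponential in $1/\epsilon$ (Proposition~\ref{prop:nce}).
\end{itemize}

\subsection{Related works}

\paragraph{Policy optimization.}
For linear MDPs with known features, the $\tilde\cO(\epsilon^{-3})$ rate of \cite{liu} has been improved to $\tilde\cO(\epsilon^{-2})$ by methods that reuse past data \cite{sherman,cassel}. Lin et al.\ \cite{lin} analyze parametric actors, with and without data reuse. These works bound the regret of particular algorithms, whereas our main theorem concerns the objective and applies to any method that makes its gap small. Our update is that of Kakade and Langford \cite{kl}. The two main properties of our bonus (Lemma~\ref{lem:bonus}) are modeled on the optimism and consistency conditions of \cite{liu}.

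\paragraph{Exploration with unknown features.}
Block and low-rank MDPs are known to be learnable \cite{homer,flambe,repucb,vox}. Several algorithms use contrastive learning to obtain a representation, and then build a policy cover or an elliptical bonus on top of it \cite{homer,qiu,ctrl}. Coverability is due to Xie et al.\ \cite{xie}, and its pushforward form goes back to \cite{bvft}. The closest work is that of Amortila, Foster and Krishnamurthy \cite{afk}. Under pushforward coverability, they grow a policy cover by repeatedly solving, to near-global optimality, RL problems whose rewards are density ratios. The gradient of our objective plays a role similar to their reward, but we need only first-order stationarity of a single Markov policy. Like \cite{flambe,repucb}, we control errors at one step through the transition at the previous step.

\paragraph{Intrinsic objectives.}
State entropy \cite{hazan} and predictive information \cite{ay} are established exploration objectives. The optimization guarantees in \cite{hazan,zhang} use a planning oracle or assume that the occupancy map is well conditioned. Bolland, Lambrechts and Ernst \cite{bolland} propose that intrinsic rewards help by removing local optima while nearly preserving the global one, and illustrate this on examples. Theorem~\ref{thm:iff} determines when a quantitative version of their proposal can be achieved.

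\section{Preliminaries}

\paragraph{MDP.}
An episodic MDP has a finite but arbitrarily large state space $\cS$, an action set $\cA$ of size $A\ge2$, horizon $H\ge2$, initial distribution $\nu$, transition kernels $\P_h$ and mean rewards $R_h$. We call $(\P,\nu)$ the \emph{dynamics}. Rewards are nonnegative, and their sum from any step and state onward is at most $1$. (Per-step rewards in $[0,1]$ can be divided by $H$.) We write $x=(s,a)$ and $(\P_hg)(x)=\sum_{s'}\P_h(s'\mid x)g(s')$.

\paragraph{Policy and value.}
A policy is a collection of distributions $\pi_h(\cdot\mid s)$ over $\cA$. We write $d_h^\pi$ for the law of $x_h$ under $\pi$, and also for its state marginal. The expected return is $J(\pi)$. An optimal policy $\pi^\star$ has return $J^\star$ and value functions $V^\star_h,Q^\star_h$, which take values in $[0,1]$. A policy is $\epsilon$-optimal if $J^\star-J(\pi)\le\epsilon$.

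\paragraph{Stationarity.}
For a continuously differentiable function $F$ of the policy, let
\[
\partial F(\pi;\sigma)=\frac{d}{d\eta}F\big((1-\eta)\pi+\eta\sigma\big)\Big|_{\eta=0},
\qquad \Gap(F,\pi)=\max_\sigma\partial F(\pi;\sigma),
\]
where policies are mixed separately at each $(h,s)$. We call $\pi$ \emph{$\gamma$-stationary} if $\Gap(F,\pi)\le\gamma$, and \emph{stationary} if the gap is zero. The policy gradient theorem gives
\begin{equation}\label{eq:pg}
\partial J(\pi;\sigma)=\sum_{h=1}^H\E_\pi\big\langle\sigma_h(\cdot\mid s_h)-\pi_h(\cdot\mid s_h),\,Q^\pi_h(s_h,\cdot)\big\rangle .
\end{equation}
Thus the gap sees only one-step improvements at states that $\pi$ visits. A \emph{regularizer} is a continuously differentiable function of the policy that may depend on the dynamics but not on the rewards.

\paragraph{Coverability.}
Throughout, $C\ge1$ denotes an upper bound on the \emph{pushforward coverability}
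\[
\max_{h<H}\sum_{s'}\max_x\P_h(s'\mid x).
\]
This quantity is at most the largest rank of the kernels, and it can be far smaller. For example, it is at most $2$ if every row is uniform on an arbitrary half of $\cS$. A small $C$ does not make undirected exploration succeed: a combination lock has $C=2$.

\section{Contrastive Policy Optimization}

\subsection{Objective and algorithm}

A \emph{group} consists of $N\ge2$ independent episodes, with transitions $(x^i_h,s^i_{h+1})$ for $i\in[N]$. A \emph{score} is a function $f:(\cS\times\cA)\times\cS\to\R$. It attributes the state $s^i_{h+1}$ to the episode $l$ that maximizes $f(x^l_h,s^i_{h+1})$. Episode $i$ earns credit $1/t$ if it is one of $t$ maximizers, and no credit otherwise. Let $M_h(f)\in[0,N]$ be the total credit, that is, the number of correct matches. For a group drawn from $\pi$, define
\begin{equation}\label{eq:obj}
\Acc_h(\pi)=\max_f\frac{\E_\pi[M_h(f)]}{N},\qquad
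F_N(\pi)=J(\pi)+\sum_{h=1}^{H-1}\Acc_h(\pi).
\end{equation}
The policy and the scores maximize the same objective, and $N$ is its only parameter.

Algorithm~\ref{alg} ascends $F_N$ using finite classes $\cG_h$ of scores and $\Pi_h$ of deterministic decision rules. It has three parts.
\begin{itemize}
\item \textbf{Data collection.} A \emph{$j$-probed group} is a group drawn from the current policy, except that its first episode takes a uniform action at step $j$. A \emph{batch} contains $n$ independent $j$-probed groups for each $j\in[H]$.
\item \textbf{Matching.} Each score is fitted by maximizing the number of correct matches.
\item \textbf{Policy update.} In a $j$-probed group, let $s_j,a_j,r_h$ refer to the first episode, and put
\begin{equation}\label{eq:Z}
G=\sum_{h=j}^Hr_h+\sum_{h=j}^{H-1}M_h(f_h),\qquad
Z_j(\sigma_j)=A\big(\sigma_j(a_j\mid s_j)-\pi^k_j(a_j\mid s_j)\big)G .
\end{equation}
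Maximizing the average of $Z_j$ over $\Pi_j$ is a weighted classification problem. The policy then moves a small step toward the solution.
\end{itemize}

\begin{algorithm}[t]
\caption{\alg}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input}: any policy $\pi^1$, group size $N$, number of groups $n$, step size $\eta$, tolerance $\gamma$
\FOR{$k=1,2,\ldots$}
\STATE draw a batch from $\pi^k$; for each $h<H$, let $f_h\in\cG_h$ maximize the sum of $M_h(f)$ over the batch
\STATE draw a second batch from $\pi^k$; let $\hat Z_j$ be the average of $Z_j$ over its $j$-probed groups
\STATE for each $j\in[H]$, let $\sigma_j$ maximize $\hat Z_j$ over $\Pi_j$
\STATE \textbf{if} $\sum_j\hat Z_j(\sigma_j)\le3\gamma$ \textbf{then output} $\pi^k$ and stop
\STATE $\pi^{k+1}\leftarrow(1-\eta)\pi^k+\eta\sigma$; discard the data and the scores
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical guarantee}

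Our main result concerns the objective alone. We prove it in Appendix~\ref{app:main}.

\begin{theorem}[gradient domination]\label{thm:main}
For every MDP, every $N\ge2$ and every policy $\pi$,
\[
J^\star-J(\pi)\le\sum_{h=1}^{H-1}\Acc_h(\pi)+N\,\Gap(F_N,\pi)\le\frac{C(H-1)}{N}+N\,\Gap(F_N,\pi).
\]
In particular, for $\epsilon\in(0,1]$ and $N=\lceil2C(H-1)/\epsilon\rceil$, every $\frac{\epsilon^2}{6C(H-1)}$-stationary policy of $F_N$ is $\epsilon$-optimal.
\end{theorem}

The idea is as follows. A nearly stationary policy can act badly only on a set of states that it rarely visits. A pair $x$ that leads into this set is easy to recognize from its successor, because the other $N-1$ episodes seldom go there. The derivative of the accuracy therefore pays $x$ roughly the probability of entering the set. This payment covers the value lost by acting badly there, so the policy's own value function, with the payments included, is optimistic.

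To reach a stationary policy from samples, the two classes must be expressive enough. For $h<H$, let $Y$ consist of $N-1$ independent draws from $d^\pi_h$, and define
\begin{equation}\label{eq:bonus}
b^\pi_h(x)=\E_Y\sum_{s'}\Big(\P_h(s'\mid x)-\max_{y\in Y}\P_h(s'\mid y)\Big)_+,\qquad b^\pi_H=0 .
\end{equation}
This is the payment just described. Let $\oQ^\pi_h,\oV^\pi_h$ be the value functions of $\pi$ for the rewards $R_h+b^\pi_h$. The algorithm never computes them.

\begin{condition}[requirements for $\cG$ and $\Pi$]\label{cond}
There is $\xi\ge0$ such that the following hold.
\begin{itemize}
\item[(1A)] \textbf{Ranking:} For each $h<H$, some $f\in\cG_h$ is \emph{order-consistent}, meaning that $\P_h(s'\mid x)>\P_h(s'\mid y)$ implies $f(x,s')>f(y,s')$.
\item[(1B)] \textbf{Greedy closure:} For each $\pi$ and $h$, some $\sigma\in\Pi_h$ satisfies
$\E_\pi\big[\max_a\oQ^\pi_h(s_h,a)-\oQ^\pi_h(s_h,\sigma(s_h))\big]\le\xi$.
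\end{itemize}
\end{condition}

Part (1A) asks for one score per step, independent of the policy, and only the order of its values matters. Part (1B) is the usual requirement of conservative policy iteration.

\begin{theorem}\label{thm:alg}
Let $\epsilon,\delta\in(0,1)$ and let $W$ bound all $|\cG_h|$ and $|\Pi_h|$. Set
\[
N=\Big\lceil\frac{CH}{\epsilon}\Big\rceil,\quad
\gamma=\frac\epsilon N,\quad
\eta=\frac{\gamma}{2NH^3},\quad
K=\Big\lceil\frac{4NH^3}{\gamma^2}\Big\rceil+1,\quad
n=\Big\lceil\frac{100A^2H^4C^2\iota}{\gamma^2}\Big\rceil,
\]
where $\iota=\log(4HKW/\delta)$. Suppose Condition~\ref{cond} holds with $\xi\le\gamma/H$. With probability at least $1-\delta$, \alg{} stops within $K$ iterations, its output is $6\epsilon$-optimal, and $J(\pi^{k'})\ge J(\pi^k)-\epsilon$ for all iterations $k\le k'$.
\end{theorem}

The number of episodes is at most $2KnHN=\cO(A^2C^8H^{14}\iota/\epsilon^{10})$, independent of $|\cS|$. We have not optimized this bound, and it does not improve on the rates known for low-rank MDPs \cite{repucb,vox}. Its role is to show that plain ascent on one objective suffices.

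\section{Examples}

We verify Condition~\ref{cond} in two models whose representation is unknown. The proofs are in Appendix~\ref{app:ex}.

\subsection{Block MDPs}

In a block MDP, an unknown decoder $z:\cS\to[S]$ belongs to a known finite class $\Phi$. Transitions have the form $\P_h(s'\mid s,a)=q_h(s')\,T_h(z(s')\mid z(s),a)$, where $T_h$ is a transition kernel on $[S]$ and $q_h$ is a probability distribution on each fiber of $z$. Mean rewards depend only on $(z(s),a)$.

\begin{proposition}[block MDPs]\label{prop:block}
One can take $C=S$. Condition~\ref{cond} holds with $\xi=0$ for classes, constructed from $\Phi$, with $\log W\le\log|\Phi|+S^2A\log(SA)$.
\end{proposition}

\subsection{Low-rank MDPs}

In a low-rank MDP, $\P_h(s'\mid x)=\langle\phi_h(x),\psi_h(s')\rangle$ and $R_h(x)=\langle\phi_h(x),w_h\rangle$, with vectors in $\R^d$. We use the standard normalization: $\|\phi_h(x)\|_2\le1$, $\|w_h\|_2\le\sqrt d$, and $\|\sum_{s'}g(s')\psi_h(s')\|_2\le\sqrt d$ for all $g:\cS\to[0,1]$. The learner knows only finite classes $\Phi\ni\phi_h$ and $\Psi\ni\psi_h$.

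Take as scores the functions $\langle\phi(x),\psi(s')\rangle$ with $\phi\in\Phi$ and $\psi\in\Psi$. They need not define probability distributions. Take as decision rules the greedy rules of the networks
\begin{equation}\label{eq:net}
x\mapsto\langle\phi(x),w\rangle+\frac1m\sum_{l=1}^m\big(\langle\phi(x),u_l\rangle-t_l\big)_+,\qquad\phi\in\Phi .
\end{equation}
Here $m=\lceil32d^3\log(2A)/\xi^2\rceil$, and each scalar parameter is a multiple of $\xi/(12\sqrt d)$ of magnitude at most $2Hd^{3/2}$.

\begin{proposition}[low-rank MDPs]\label{prop:lr}
One can take $C=d$. For every $\xi\in(0,1]$, these classes satisfy Condition~\ref{cond} with $\log W\le\log(|\Phi||\Psi|)+\tilde\cO(d^4/\xi^2)$.
\end{proposition}

Hence \alg{} learns a low-rank MDP from $\mathrm{poly}(d,A,H,1/\epsilon,\log(|\Phi||\Psi|/\delta))$ episodes.

\section{Limits of Regularization}\label{sec:limits}

We now ask what any other objective could achieve. The proofs are in Appendix~\ref{app:limits}.

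\subsection{When does a good regularizer exist?}

\begin{definition}
The dynamics are \emph{$(\epsilon,L)$-regularizable} if some regularizer $\rho$ satisfies
$J^\star-J(\pi)\le\epsilon+L\,\Gap(J+\rho,\pi)$ for all rewards and all $\pi$.
They are \emph{$(\epsilon,L)$-coverable} if there are state distributions $\mu_h$ with
$d^\pi_h(U)\le\epsilon+L\mu_h(U)$ for all $\pi$, $h$ and $U\subseteq\cS$.
\end{definition}

With $\epsilon=0$, the second notion is the state version of the coverability of \cite{xie}.

\begin{theorem}[characterization]\label{thm:iff}
Let $\epsilon>0$. If the dynamics are $(\epsilon,L)$-regularizable, they are $(2\epsilon,L)$-coverable. If they are $(\epsilon,L)$-coverable, they are $(2H\epsilon,L/\epsilon)$-regularizable.
\end{theorem}

Up to polynomial factors, a regularizer can thus replace the mismatch coefficient of the given state distribution by that of the best possible one, and it can do no more. The regularizer in the second statement uses $\mu$. Under pushforward coverability, Theorem~\ref{thm:main} removes the need to know it.

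\subsection{The threshold and the group size are optimal}

\begin{theorem}[stationarity threshold]\label{thm:gap}
Let $C\ge4$, $H\ge2$ and $\epsilon\in(0,1/4]$. There are dynamics with pushforward coverability at most $C$ such that, for every regularizer $\rho$, some rewards and some policy $\pi$ satisfy
\[
\Gap(J+\rho,\pi)\le\frac{32\epsilon^2}{C(H-1)}\qquad\text{and}\qquad J^\star-J(\pi)>\epsilon .
\]
\end{theorem}

This matches Theorem~\ref{thm:main} up to a factor of $192$. The instance has $\cO(CH/\epsilon)$ actions, and Theorem~\ref{thm:main} holds for any number of actions.

For an integer $C\ge2$, let $\cM_C$ be the class of MDPs with $H=2$, two actions, states $\{0,\ldots,C-1\}$, deterministic transitions and any initial distribution. A \emph{group objective} has the form $J(\pi)+\E_\pi[D(s^1_2,\ldots,s^N_2)]$, with the same function $D$ for all MDPs in the class. On $\cM_C$, the objective $F_N$ is of this form, with $D$ the number of distinct states divided by $N$. By Theorem~\ref{thm:main}, its stationary policies are $\epsilon$-optimal once $N\ge C/\epsilon$.

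\begin{theorem}[group size]\label{thm:group}
Let $D$ take values in $[0,B]$, and let $\ell=\max\{9,\lceil\log_2(NB)\rceil\}$. If $0<\epsilon\le1/(64\ell^4)$ and $N\le C/(512\ell^4\epsilon)$, then in some MDP in $\cM_C$ the group objective has a stationary policy that is not $\epsilon$-optimal.
\end{theorem}

The choice of accuracy also matters. The more familiar contrastive objective is the InfoNCE value \cite{cpc},
\[
I_N(\pi)=\sup_f\E_\pi\log\frac{\exp f(x^1_1,s^1_2)}{\frac1N\sum_l\exp f(x^l_1,s^1_2)} .
\]

\begin{proposition}[InfoNCE]\label{prop:nce}
Let $\epsilon\in(0,1/20]$ and $2\le N\le\exp(\frac1{400\epsilon}-1)$. For every weight $\tau\ge0$, in some MDP in $\cM_2$ the objective $J+\tau I_N$ has a stationary policy that is not $\epsilon$-optimal.
\end{proposition}

\section{Conclusions}

Exploration can be written into a fixed objective exactly when the MDP is approximately coverable. Under pushforward coverability, the return plus contrastive accuracy is such an objective. It uses no features and has the best possible stationarity threshold.

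Two questions remain. First, can ascent on $F_N$ match the sample complexity of optimistic algorithms? Second, is there a learnable objective for all coverable MDPs? Persistent exogenous noise keeps coverability small but makes matching easy, so Theorem~\ref{thm:main} gives little in that case.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

For a tuple $X$ of state-action pairs, let
\[
D_h(X)=\sum_{s'}\max_{x\in X}\P_h(s'\mid x).
\]
Adding one pair to $X$ increases $D_h$ by an amount in $[0,1]$, and \eqref{eq:bonus} reads $b^\pi_h(x)=\E_Y[D_h(x,Y)-D_h(Y)]$. We use three lemmas, proved in Appendix~\ref{app:lem}.

\begin{lemma}[value of the matching game]\label{lem:game}
Let $X_h=(x^1_h,\ldots,x^N_h)$ and $D^f_h(X_h)=\E[M_h(f)\mid X_h]$. Then $D^f_h\le D_h\le C$, and $D^f_h=D_h$ if $f$ is order-consistent. Hence $\Acc_h(\pi)=\E_\pi[D_h(X_h)]/N\le C/N$. Moreover, $\E[M_h(f)^2\mid X_h]\le2C^2$.
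\end{lemma}

\begin{lemma}[gradient]\label{lem:grad}
Formula \eqref{eq:pg} holds with $F_N$ in place of $J$ and $\oQ^\pi$ in place of $Q^\pi$. Hence
\[
\Gap(F_N,\pi)=\sum_{h=1}^H\E_\pi\big[\max_a\oQ^\pi_h(s_h,a)-\oV^\pi_h(s_h)\big].
\]
The same holds for any objective $J+\sum_h\rho_h(d^\pi_h)$ with continuously differentiable $\rho_h$, if the bonus is taken to be $\nabla\rho_h(d^\pi_h)$.
\end{lemma}

\begin{lemma}[properties of the bonus]\label{lem:bonus}
For $h<H$ we have $0\le b^\pi_h\le1$, and:
\begin{itemize}
\item[(a)] $(\P_hg)(x)\le b^\pi_h(x)+N\,\E_\pi[g(s_{h+1})]$ for every $x$ and every $g:\cS\to[0,1]$;
\item[(b)] $\E_\pi[b^\pi_h(x_h)]\le\Acc_h(\pi)$.
\end{itemize}
\end{lemma}

Fix $\pi$ and drop it from the superscripts. Define
\[
g_h(s)=\min\big\{1,\ \max_a\oQ_h(s,a)-\oV_h(s)\big\},\qquad c_h=N\sum_{j>h}\E_\pi[g_j(s_j)].
\]
We show by backward induction that, at every state and action,
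\begin{equation}\label{eq:ind}
\oQ_h\ge Q^\star_h-c_h\qquad\text{and}\qquad\oV_h\ge V^\star_h-c_h-g_h .
\end{equation}
The first inequality holds at $h=H$ because $\oQ_H=Q^\star_H$.

At any step, the first inequality implies the second. If $g_h(s)<1$, then $\oV_h(s)=\max_a\oQ_h(s,a)-g_h(s)$. If $g_h(s)=1$, then $\oV_h(s)\ge0\ge V^\star_h(s)-1$.

The second inequality at step $h+1$, together with Lemma~\ref{lem:bonus}(a), gives the first at step $h$:
\[
\oQ_h=R_h+b_h+\P_h\oV_{h+1}\ge Q^\star_h-c_{h+1}+(b_h-\P_hg_{h+1})\ge Q^\star_h-c_h .
\]
This proves \eqref{eq:ind}. Averaging its second inequality at $h=1$ over $\nu$ yields
\[
J^\star\le\E_\nu[\oV_1]+\E_\nu[g_1]+c_1\le J(\pi)+\sum_{h<H}\E_\pi[b_h(x_h)]+N\sum_{h=1}^H\E_\pi[g_h(s_h)].
\]
By Lemma~\ref{lem:bonus}(b), the first sum is at most $\sum_h\Acc_h(\pi)$, which is at most $C(H-1)/N$ by Lemma~\ref{lem:game}. By Lemma~\ref{lem:grad}, the second sum is at most $\Gap(F_N,\pi)$. For the last claim of the theorem, $N\le3C(H-1)/\epsilon$, so each of the two terms is at most $\epsilon/2$. \qed

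\section{Proof of Theorem \ref{thm:alg}}

\begin{lemma}[smoothness]\label{lem:smooth}
For all $\pi,\sigma$ and $\eta\in[0,1]$,
\[
F_N((1-\eta)\pi+\eta\sigma)\ge F_N(\pi)+\eta\,\partial F_N(\pi;\sigma)-2NH^3\eta^2 .
\]
\end{lemma}

Fix an iteration $k\le K$, condition on the past, and write $\pi=\pi^k$ and $\alpha=\sqrt{\iota/n}$. Note that $N\alpha\le1$. We use Bernstein's inequality in the following form. Take at least $n$ independent variables, each with second moment at most $v$ and within $B$ of its mean. With probability at least $1-2e^{-\iota}$, their average is within $\sqrt{2v}\,\alpha+\frac23B\alpha^2$ of its mean. We apply this at most $2HW$ times per iteration, so all the bounds below hold for all $k\le K$ with probability at least $1-\delta$.

\paragraph{The scores.}
Let $\E_j$ denote expectation over a $j$-probed group. For fixed $f$, the batch average of $M_h(f)$ has mean $\frac1H\sum_j\E_j[D^f_h(X_h)]$. By Lemma~\ref{lem:game} we may take $v=2C^2$ and $B=N$, so the average is within $3C\alpha$ of this mean for all $h$ and $f\in\cG_h$. Comparing $f_h$ with the order-consistent score of (1A) gives
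\begin{equation}\label{eq:excess}
\sum_{j=1}^H\E_j\big[D_h(X_h)-D^{f_h}_h(X_h)\big]\le6HC\alpha\qquad(h<H).
\end{equation}
The integrands are nonnegative.

\paragraph{The derivative.}
Now condition on the scores. In a $j$-probed group, episodes $2,\ldots,N$ follow $\pi$ and are independent of the first, which follows $\pi$ after step $j$. By the Markov property, the variable $G$ of \eqref{eq:Z} satisfies
\[
\E_j[G\mid s_j,a_j]=\oQ^\pi_j(s_j,a_j)+\kappa_j-e_j(s_j,a_j).
\]
Here $\kappa_j=\sum_{h=j}^{H-1}\E_\pi[D_h(x^2_h,\ldots,x^N_h)]$ is a constant, and
\[
e_j(s_j,a_j)=\sum_{h=j}^{H-1}\E_j\big[D_h(X_h)-D^{f_h}_h(X_h)\mid s_j,a_j\big]\ge0 .
\]
Since $s_j\sim d^\pi_j$ and $a_j$ is uniform, the constant cancels in the mean of $Z_j$:
\[
\E_j[Z_j(\sigma_j)]=\E_\pi\big\langle\sigma_j(\cdot\mid s_j)-\pi_j(\cdot\mid s_j),\ (\oQ^\pi_j-e_j)(s_j,\cdot)\big\rangle .
\]
The contribution of $e_j$ has magnitude at most $A\,\E_j[e_j(s_j,a_j)]$. By \eqref{eq:excess}, these bounds sum over $j$ to at most $6AH^2C\alpha$.

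The variable $G$ is a sum of at most $H$ terms, counting the total reward as one. Each lies in $[0,N]$ and has second moment at most $2C^2$. So Bernstein's inequality applies to $Z_j(\sigma_j)$ with $v=2A^2H^2C^2$ and $B=2AHN$, and $\hat Z_j(\sigma_j)$ is within $4AHC\alpha$ of its mean for all $j$ and $\sigma_j\in\Pi_j$. With Lemma~\ref{lem:grad}, we conclude that
\begin{equation}\label{eq:est}
\Big|\sum_j\hat Z_j(\sigma_j)-\partial F_N(\pi;\sigma)\Big|\le10AH^2C\alpha\le\gamma
\qquad\text{for all }\sigma\in\Pi_1\times\cdots\times\Pi_H .
\end{equation}

\paragraph{Progress and stopping.}
If the algorithm does not stop, \eqref{eq:est} gives $\partial F_N(\pi;\sigma)\ge2\gamma$ for the chosen $\sigma$. By Lemma~\ref{lem:smooth}, $F_N$ then increases by at least $\gamma^2/(2NH^3)$. Lemma~\ref{lem:game} gives $J\le F_N\le J+\epsilon$, so $F_N$ lies in $[0,2]$ and at most $K-1$ updates occur. The same bounds give $J(\pi^{k'})\ge F_N(\pi^k)-\epsilon\ge J(\pi^k)-\epsilon$ for $k\le k'$.

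When the algorithm stops, \eqref{eq:est} gives $\partial F_N(\pi;\sigma)\le4\gamma$ for every $\sigma$ in the class. By (1B), $\Gap(F_N,\pi)\le4\gamma+H\xi\le5\gamma$. Theorem~\ref{thm:main} now gives $J^\star-J(\pi)\le\epsilon+5N\gamma=6\epsilon$. \qed

\section{Proofs for Examples}\label{app:ex}

\subsection{Proof of Proposition \ref{prop:block}}
We have $\sum_{s'}\max_x\P_h(s'\mid x)\le\sum_{s'}q_h(s')\le S$. Let $\cG_h$ consist of the scores $t(z'(s),a,z'(s'))$ with $z'\in\Phi$ and $t:[S]\times\cA\times[S]\to[SA]$. Take $z'=z$ and, for each value of the last argument, let $t$ rank the $SA$ corresponding entries of $T_h$ in increasing order. This score is order-consistent.

By \eqref{eq:bonus}, $\oQ^\pi_h(x)$ depends on $x$ only through $R_h(x)$ and $\P_h(\cdot\mid x)$, hence only through $(z(s),a)$. So a greedy rule is among the $|\Phi|A^S$ rules that are functions of some $z'\in\Phi$. \qed

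\subsection{Proof of Proposition \ref{prop:lr}}
The bound on $C$ is the standard barycentric spanner argument \cite{ak}. Among the rows of $\P_h$, choose a basis of the row space with maximal volume. By Cramer's rule, every row is a combination of these at most $d$ rows with coefficients in $[-1,1]$. Every row is therefore dominated by their sum, which has mass at most $d$. Condition (1A) holds because $\P_h$ is itself one of the scores.

For (1B), fix $\pi$ and $h$. Since $0\le\oV^\pi_{h+1}\le H$, we have $\oQ^\pi_h=\langle\phi_h,w\rangle+b^\pi_h$ with $\|w\|_2\le2H\sqrt d$. For $h=H$ the bonus is zero, and we use zero hidden weights. For $h<H$, apply the normalization to the indicators of the sets where a coordinate of $\psi_h$ is positive or negative. This gives $\Lambda:=\sum_{s'}\|\psi_h(s')\|_2\le2d^{3/2}$. Draw $s'$ with probability $\|\psi_h(s')\|_2/\Lambda$, draw $Y$ as in \eqref{eq:bonus}, and put
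\[
u=\frac{\Lambda\,\psi_h(s')}{\|\psi_h(s')\|_2},\qquad t=\max_{y\in Y}\langle\phi_h(y),u\rangle\in[0,\Lambda].
\]
Then $(\langle\phi_h(x),u\rangle-t)_+$ lies in $[0,\Lambda]$ and has mean $b^\pi_h(x)$. Let $\hat b$ be the average of $m$ independent copies. For each $s$, Hoeffding's maximal inequality gives
\[
\E\max_a|\hat b(s,a)-b^\pi_h(s,a)|\le\Lambda\sqrt{\frac{\log(2A)}{2m}}\le\frac\xi4 .
\]
So some realization has error at most $\xi/4$ on average over $s\sim d^\pi_h$. Rounding its parameters toward zero to the grid changes \eqref{eq:net} by at most $(2\sqrt d+1)\xi/(12\sqrt d)\le\xi/4$. The resulting network $q$ satisfies $\E_\pi\max_a|q-\oQ^\pi_h|(s_h,a)\le\xi/2$, so its greedy rule loses at most $\xi$. There are $d+m(d+1)$ scalar parameters, which gives the bound on $W$. \qed

\section{Proofs for Section \ref{sec:limits}}\label{app:limits}

The lower bounds in Theorems~\ref{thm:iff} and~\ref{thm:gap} share two observations. First, if $\pi$ maximizes a regularizer $\rho$, then $\partial\rho(\pi;\sigma)\le0$ for all $\sigma$, so
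\begin{equation}\label{eq:max}
\Gap(J+\rho,\pi)\le\Gap(J,\pi)\qquad\text{for all rewards.}
\end{equation}
Such a $\pi$ exists by compactness and does not depend on the rewards.

Second, given $\pi$, we can place a \emph{hidden prize} at any $(h,s)$. Choose an action with probability $p\le1/2$ under $\pi_h(\cdot\mid s)$. Let it pay $1$, and let every other action pay $(1/2-p)/(1-p)$. The mean reward under $\pi$ is then $1/2$, and the best reward is $1$.

\subsection{Proof of Theorem \ref{thm:iff}}

\paragraph{Necessity.}
Let $\rho$ witness regularizability, and let $\pi$ maximize $\rho$. Fix $h$ and $U$. At step $h$, place hidden prizes on $U$ and pay $1/2$ at all other states. Pay nothing at other steps. At every earlier step $Q^\pi$ is identically $1/2$. Hence $\Gap(J,\pi)=\frac12d^\pi_h(U)$, while $J^\star-J(\pi)=\frac12\max_{\pi'}d^{\pi'}_h(U)$. By \eqref{eq:max}, $\max_{\pi'}d^{\pi'}_h(U)\le2\epsilon+Ld^\pi_h(U)$. Take $\mu_h=d^\pi_h$.

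\paragraph{Sufficiency.}
Let $\mu$ witness coverability, and set
\[
\rho(\pi)=e\epsilon\sum_h\sum_{s:\mu_h(s)>0}\mu_h(s)\Big(1-\exp\Big(-\frac{d^\pi_h(s)}{\epsilon\mu_h(s)}\Big)\Big).
\]
Fix rewards and a policy $\pi$. The bonus of Lemma~\ref{lem:grad} is $b_h(s)=\exp(1-d^\pi_h(s)/(\epsilon\mu_h(s)))$ where $\mu_h(s)>0$, and zero elsewhere. Let $\oQ,\oV$ be the corresponding value functions. Since $te^{1-t}\le1$, we have $\E_\pi[b_h(s_h)]\le\epsilon$.

Put $g_h(s)=0$ if $b_h(s)\ge1$, and $g_h(s)=\min\{1,\max_a\oQ_h(s,a)-\oV_h(s)\}$ otherwise. Let $u_h=(V^\star_h-\oV_h)_+\le1$, with $u_{H+1}=0$. We claim that
\[
u_h(s)\le g_h(s)+\E_{\pi^\star}[u_{h+1}(s_{h+1})\mid s_h=s].
\]
If $b_h(s)\ge1$, then $\oV_h(s)\ge1$ and $u_h(s)=0$. If $g_h(s)=1$, the claim follows from $u_h\le1$. In the remaining case $\oV_h(s)=\max_a\oQ_h(s,a)-g_h(s)$, and we use $Q^\star_h-\oQ_h\le\P_hu_{h+1}$. Unrolling the claim gives
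\[
J^\star-J(\pi)\le H\epsilon+\sum_h\E_{\pi^\star}[g_h(s_h)].
\]
Coverability, applied to the level sets of $g_h$, gives $\E_{\pi^\star}[g_h(s_h)]\le\epsilon+L\,\E_{\mu_h}[g_h]$. Wherever $g_h(s)>0$ we have $b_h(s)<1$, and so $\mu_h(s)\le d^\pi_h(s)/\epsilon$. By Lemma~\ref{lem:grad}, $\sum_h\E_{\mu_h}[g_h]\le\Gap(J+\rho,\pi)/\epsilon$, which completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:gap}}
Let $q=4\epsilon/(H-1)\le1$ and $A=\lfloor(C-2)/q\rfloor$, so that $A\ge\max\{2,C/(4q)\}$. The states are a hub, where every episode starts, a sink, and leaves $1,\ldots,A$. At the hub, action $i$ leads to leaf $i$ with probability $q$, and back to the hub otherwise. The leaves and the sink lead to the sink. The pushforward coverability is $(1-q)+Aq+1\le C$.

Let $\pi$ maximize $\rho$. For $h<H$, let $i_h$ be its least likely action at the hub at step $h$, and place a hidden prize at leaf $i_h$ at step $h+1$. Pay $1/2$ at all other leaves and at the hub at step $H$. Pay nothing elsewhere. Every episode is paid exactly once, and all actions at the hub have value $1/2$ under $\pi$. By \eqref{eq:max},
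\[
\Gap(J+\rho,\pi)\le\frac12\sum_{h<H}d^\pi_{h+1}(i_h)\le\frac{(H-1)q}{2A}\le\frac{32\epsilon^2}{C(H-1)} .
\]
Playing $i_h$ at the hub and collecting the prizes improves on $\pi$ by $\frac12(1-(1-q)^{H-1})\ge\frac12(1-e^{-4\epsilon})>\epsilon$. \qed

\subsection{Proof of Theorem \ref{thm:group}}
We show that a small group cannot treat an unvisited state differently from a rarely visited one. The last step uses polynomial extrapolation, an idea borrowed from lower bounds for support size estimation \cite{wy}.

Suppose all stationary policies in all MDPs in $\cM_C$ are $\epsilon$-optimal. For a distribution $p$ on the states, let $\rho(p)$ be the mean of $D$ under $N$ independent draws from $p$. For $i\ge1$, let $\delta_i(p)$ be the derivative of $\rho$ in the direction $e_i-e_0$. Put $\kappa=1/(16\ell)$.

\paragraph{Step 1: three constraints.}
Fix $p$ with $p_0\ge1/2$. In the base MDP, $\nu=p$, both actions leave the state unchanged, and all rewards are zero. We modify it in three ways. In each, the policy that always plays action 1 has $d^\pi_2=p$.
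\begin{itemize}
\item[(a)] \emph{The set $I(p)=\{i\ge1:\delta_i(p)\ge\kappa\}$ has mass at most $\epsilon/\kappa$.} At the initial states in $I(p)$, let action 2 pay $\kappa$ and lead to $0$. Switching to it at $i$ has derivative $p_i(\kappa-\delta_i(p))\le0$. So the policy is stationary, and its suboptimality is $\kappa\,p(I(p))$.
\item[(b)] \emph{Every $i\ge1$ has $\delta_i(p)>-\kappa$.} At initial state $0$, let action 2 pay $\kappa$ and lead to $i$. If $\delta_i(p)\le-\kappa$, the policy is stationary, with suboptimality at least $\kappa/2>\epsilon$.
\item[(c)] \emph{If $p_i=0$, then $\delta_i(p)>1/2$.} At initial state $0$, let action 1 pay $1/2$, and let action 2 lead to $i$. At step 2, let action 2 pay $1$ in state $i$. That state is unvisited, so the only switch that can have nonzero derivative is at initial state $0$, where the derivative is $p_0(\delta_i(p)-1/2)$. If $\delta_i(p)\le1/2$, the policy is stationary, with suboptimality $p_0/2>\epsilon$.
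\end{itemize}

\paragraph{Step 2: a state with small derivative at $\ell$ different masses.}
Let $\lambda=32\ell^2\epsilon/(C-1)$. Draw $p_1,\ldots,p_{C-1}$ independently and uniformly from $\{j^2\lambda:j\in[\ell]\}$, and give the remaining mass to state $0$. Then $p_0\ge1-32\ell^4\epsilon\ge1/2$. By (a), $|I(p)|\le\epsilon/(\kappa\lambda)=(C-1)/(2\ell)$. A uniformly random index $i\ge1$ thus lies in $I(p)$ with probability less than $1/\ell$.

It follows that we can fix $i$ and the masses $p_l$, $l\notin\{0,i\}$, so that none of the $\ell$ values of $p_i$ puts $i$ in $I(p)$. Let $\delta(t)$ denote $\delta_i(p)$ when $p_i=t$. With (b), we get $|\delta(j^2\lambda)|\le\kappa$ for all $j\in[\ell]$.

\paragraph{Step 3: extrapolation to zero.}
As a function of $t$, $\rho(p)$ is a polynomial. Since $\|e_i-e_0\|_1=2$, its $k$th coefficient has magnitude at most $\binom Nk2^kB$. So the $k$th coefficient of $\delta$ has magnitude at most $B(2N)^{k+1}$. For $0\le t\le\ell^2\lambda$ we have $2Nt\le1/4$, and the terms of $\delta$ of degree at least $\ell$ contribute at most
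\[
\tfrac83NB\,4^{-\ell}\le\tfrac83\,2^{-\ell}\le\kappa .
\]
Let $P$ be the sum of the terms of degree less than $\ell$. Then $|P(j^2\lambda)|\le2\kappa$ for all $j\in[\ell]$. The Lagrange weights that evaluate $P(0)$ from these nodes have magnitude
\[
\prod_{k\in[\ell],\,k\ne j}\frac{k^2}{|k^2-j^2|}=\frac{2(\ell!)^2}{(\ell-j)!\,(\ell+j)!}\le2 .
\]
Hence $\delta(0)=P(0)\le4\ell\kappa=1/4$, contradicting (c). \qed

\subsection{Proof of Proposition \ref{prop:nce}}
The logarithmic loss is minimized by the posterior over candidates. With deterministic transitions, this posterior is uniform on the candidates that lead to the observed state. So $I_N$ is the expected entropy of the empirical distribution of the $N$ next states, and $J+\tau I_N$ is a group objective. Let $\mathsf h$ be the binary entropy in nats.

Suppose $\tau<200\epsilon$. At $p=e_0$ we have $\delta_1(p)=\tau N\mathsf h(1/N)\le\tau\log(eN)\le1/2$. Construction (c) above then gives a stationary policy with suboptimality $1/2$.

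Suppose $\tau\ge200\epsilon$. Start at state $0$. Let action 1 stay there and pay $\Delta=\min\{\tau/10,1\}$, and let action 2 lead to state $1$. There are no other rewards. If action 2 has probability $u$, the objective is $\Delta(1-u)+\tau I_N(u)$. Jensen's inequality gives $I_N(u)\le\mathsf h(u)$. The bound $\mathsf h(v)\ge2v(1-v)$ gives $I_N(1/2)\ge\frac12(1-1/N)\ge1/4$. Comparing a maximizer $u$ with $1/2$ shows that $\tau\mathsf h(u)\ge\tau/4-\Delta/2\ge\tau/5$. Since $\mathsf h(1/20)<1/5$, we get $u>1/20$. The maximizer is stationary, and its suboptimality is $\Delta u>\epsilon$. \qed

\section{Proofs of Lemmas}\label{app:lem}

\subsection{Proof of Lemma \ref{lem:game}}
Given $X_h$, let $\omega_i(s')$ be the credit that episode $i$ earns if its next state is $s'$. For each $s'$, these numbers are nonnegative and sum to one. Therefore
\[
D^f_h(X_h)=\sum_{s'}\sum_i\omega_i(s')\,\P_h(s'\mid x^i_h)\le D_h(X_h)\le C .
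\]
If $f$ is order-consistent, $\omega_i(s')$ is positive only when $i$ maximizes $\P_h(s'\mid x^i_h)$, so the first inequality is an equality. The score $f(x,s')=\P_h(s'\mid x)$ is order-consistent, which gives the formula for $\Acc_h$. Finally, given $X_h$, the variable $M_h(f)$ is a sum of independent variables in $[0,1]$ with total mean at most $C$. Its second moment is at most $C^2+C\le2C^2$. \qed

\subsection{Proof of Lemma \ref{lem:grad}}
This is the usual chain rule for functions of occupancies \cite{hazan,zhang}. At $\pi$, the function $\pi'\mapsto J(\pi')+\sum_h\rho_h(d^{\pi'}_h)$ has the same derivative as the expected return for the fixed rewards $R_h+\nabla\rho_h(d^\pi_h)$. Apply \eqref{eq:pg} to that return, and maximize over $\sigma$ state by state.

For $F_N$, Lemma~\ref{lem:game} gives $\rho_h(d)=\frac1N\sum_{X}D_h(X)\prod_{i=1}^Nd(x^i)$. By symmetry of $D_h$, its partial derivative at $x$ is $\E_Y[D_h(x,Y)]$. This differs from $b^\pi_h(x)$ by a constant, which does not affect \eqref{eq:pg}. \qed

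\subsection{Proof of Lemma \ref{lem:bonus}}
The range of $b^\pi_h$ is clear from \eqref{eq:bonus}. For (a), start from
\[
\P_h(s'\mid x)\le\Big(\P_h(s'\mid x)-\max_{y\in Y}\P_h(s'\mid y)\Big)_++\sum_{y\in Y}\P_h(s'\mid y).
\]
Multiply by $g(s')\in[0,1]$, sum over $s'$, and average over $Y$. The first term contributes at most $b^\pi_h(x)$, and the second contributes $(N-1)\E_\pi[g(s_{h+1})]$.

For (b), exchangeability gives
\[
N\,\E_\pi[b^\pi_h(x_h)]=\E_\pi\sum_{s'}\sum_{i=1}^N\Big(\P_h(s'\mid x^i_h)-\max_{l\ne i}\P_h(s'\mid x^l_h)\Big)_+ .
\]
For each $s'$, at most one index $i$ contributes, and it contributes at most $\max_i\P_h(s'\mid x^i_h)$. The right side is therefore at most $\E_\pi[D_h(X_h)]=N\Acc_h(\pi)$. \qed

\subsection{Proof of Lemma \ref{lem:smooth}}
Use dots for derivatives in $\eta$ along the segment from $\pi$ to $\sigma$. The probability of a trajectory contains $H$ policy factors, each affine in $\eta$. Since $|\sigma_h-\pi_h|\le\sigma_h+\pi_h$, the first and second derivatives of the trajectory law have $\ell_1$ norm at most $2H$ and $4H^2$. The same bounds hold for the marginals $d_h$, and $|\ddot J|\le4H^2$.

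Let $Y$ and $Y'$ consist of $N-1$ and $N-2$ independent draws from $d_h$. Differentiate the formula of Lemma~\ref{lem:game} twice. Because $\dot d_h$ and $\ddot d_h$ sum to zero, we may subtract terms that do not depend on $x$, which gives
\begin{align*}
\frac{d^2}{d\eta^2}\Acc_h={}&\sum_x\ddot d_h(x)\,\E\big[D_h(x,Y)-D_h(Y)\big]\\
&+(N-1)\sum_{x,x'}\dot d_h(x)\dot d_h(x')\,\E\big[D_h(x,x',Y')-D_h(x',Y')\big].
\end{align*}
Both expectations lie in $[0,1]$, so this has magnitude at most $4NH^2$. Hence $|\ddot F_N|\le4H^2+4NH^2(H-1)\le4NH^3$, and Taylor's theorem gives the claim. \qed

\end{document}
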